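# The Sharp Sample Complexity Exponent of High-Dimensional CVaR Portfolio Optimisation under Homogeneous Tails with Convex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-average approximation needs about $1/\beta$ observations to minimise Conditional Value at Risk (CVaR) at tail level $\beta$. We determine how much of this cost tail homogeneity can remove when the number $d$ of risk factors is large. We treat linear losses that are positive with probability at least $1/d$. The log-density is, up to a controlled remainder, homogeneous of known degree with unknown convex level sets; no smoothness is assumed. Let $d\to\infty$, with $\log n$ and $\log(1/\beta)$ dominating both $\log d$ and the remainder. We find the best factor within which a decision based on $n$ samples can be guaranteed to approximate the optimal CVaR, including its leading constant. For degree one and $\log(1/\beta)=O(d)$, asymptotically optimal decisions can be guaranteed exactly when
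$$n\ge\Big(1+\frac{\log(1/\beta)}{d}\Big)^{(1-o(1))d}.$$
For degree one and $\log(1/\beta)$ proportional to $d$, estimating CVaR from observed losses alone requires exponentially more data than this. The results concern samples, not computation.

**Keywords:** Tail risks; Conditional Value at Risk; Minimax sample complexity; High dimension; Convex geometry

## 1. Problem Introduction

Let $X\in\mathbb R^d$ be a vector of risk factors with law $P$, and let a decision $\theta$ incur the loss $\theta^\top X$. Following Rockafellar & Uryasev (2000), its CVaR and the optimal value over a compact set $\Theta$ are
$$C_\beta^P(\theta)=\inf_{u\in\mathbb R}\big[u+\beta^{-1}E_P(\theta^\top X-u)^+\big],\qquad c_\beta^P=\min_{\theta\in\Theta}C^P_\beta(\theta).\tag{1}$$
We observe $n$ independent samples from $P$. Sample-average approximation (SAA) replaces $P$ by the empirical law $P_n$. If $n\le1/\beta$, it reports the largest observed loss. For a standard exponential loss this is about $\log n$, whereas the CVaR is $1+\log(1/\beta)$.

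The note *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning*, cited below as [DL], proposes to escape this barrier through homogeneity of the log-density. It announces a central limit theorem with variance subpolynomial in $1/\beta$, provided that the tail shape is estimated faster than $n^{-1/4}$. That shape is a function of $d-1$ variables, and the limit is taken in $n$ with $d$ and $\beta$ fixed. This leaves open how many observations a given number of risk factors and a given tail level require.

Related methods do not settle the question either. Deo & Murthy (2021) use scaling to simulate the tails of a known law. De Valk (2016) and Wadsworth & Campbell (2024) use homogeneity to extrapolate from data in fixed dimension. Deo (2025) reduces to the scalar loss and obtains robust evaluations with the right growth rate. Caccioli *et al.* (2018) let the dimension grow, but study the error of SAA.

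We answer the question for large $d$ when the level sets of the tail shape are convex. Theorem 3.1 gives matching upper and lower bounds on the achievable ratio $C_\beta^P(\hat\theta)/c_\beta^P$, as an explicit function of $n$, $d$ and $\beta$. To our knowledge this is the first sharp result on tail extrapolation that accounts for all three quantities.

For exponential-type tails and $t=\log(1/\beta)=O(d)$, homogeneity replaces the barrier $e^t$ by $(1+t/d)^d$. The saving is exponential when $t$ is proportional to $d$. When $t=o(d)$, neither debiasing nor any other method improves the exponent of SAA. The hardest instances are small perturbations of independent exponentials, the test case of [DL].

## 2. Model Assumptions and Methodology

Write $|A|$ for the volume of a set $A$. For a convex body $K$ containing the origin, possibly on its boundary, let $\|x\|_K=\inf\{r>0:x\in rK\}\in[0,\infty]$. Fix a degree $\alpha>0$ and tolerances $\eta_d\in[0,1/2]$ with $\eta_d\to0$. Both are known.

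**Assumption 1.** *The density of $X$ is $f=e^{-\varphi}$, and for some constant $c$ and some convex body $K\ni0$,*
$$(1-\eta_d)\varphi^*-\eta_dd\ \le\ \varphi-c\ \le\ (1+\eta_d)\varphi^*+\eta_dd,\qquad\text{where }\ \varphi^*(x)=\frac d\alpha\|x\|_K^\alpha.\tag{2}$$

Let $\mathcal P_d$ be the class of such laws. The factor $d/\alpha$ only fixes the scale of $K$. No symmetry, smoothness or conditioning bound is imposed on $K$.

With $\eta_d=0$, the class contains all invertible linear images of independent exponential or Laplace variables ($\alpha=1$), or all nondegenerate centred Gaussians ($\alpha=2$). A tolerance of order $d^{-1/2}$ admits Gaussians whose mean has bounded Mahalanobis norm.

Compared with [DL], we add convexity and replace a pointwise limit at infinity by the uniform bound (2). Some uniformity is needed for a minimax statement, since a pointwise limit leaves the density unrestricted on every bounded set.

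A decision $\theta$ is **admissible** for $P$ if $P(\theta^\top X>0)\ge1/d$. This excludes decisions that almost never lose. If $P$ is symmetric and $d\ge2$, every $\theta\ne0$ is admissible.

At the sample sizes of interest, $\varphi^*$ cannot be estimated with vanishing uniform relative error (see the end of Appendix B). We therefore test candidate laws on a family of sets. The family must be small enough for its probabilities to be learned, yet rich enough to capture any convex piece of $K$ up to a subexponential factor in volume.

**Lemma 2.1.** *For large $d$ there is a finite family $\mathcal D_d$ of polytopes, each with $d^{O(d)}$ facets and with $\log\log\#\mathcal D_d=O(d^{15/16}\log d)$, that has the following property. For every convex body $S\subset\mathbb R^d$, some invertible affine image $A$ of a member of $\mathcal D_d$ satisfies*
$$|A\cap S|\ge e^{-Cd^{15/16}}\max\{|A|,|S|\},$$
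*where $C$ is universal.*

The proof, in Appendix D, combines the regular ellipsoids of Pisier (1989) with a heat-flow estimate based on Klartag & Putterman (2023). A closely related heat-flow comparison is used in arXiv:2612.27425 to pass from moments to distributions.

Let $\mathcal A_0$ be the closed half-spaces. Let $\mathcal A_1$ consist of all intersections of a closed half-space with an invertible affine image of a member of $\mathcal D_d$. Let $\mathsf S_j(m)$ be the largest number of subsets that $\mathcal A_j$ cuts out of $m$ points, and put
$$\kappa_j=\frac{4}{n}\big(\log \mathsf S_j(2n)+d+3\big).$$
Our estimator is the worst CVaR among the laws that pass every test:
$$\mathcal U_n=\big\{Q\in\mathcal P_d:\ Q(A)\le2P_n(A)+\kappa_j,\ \ P_n(A)\le2Q(A)+\kappa_j\ \text{ for all }A\in\mathcal A_j,\ j=0,1\big\},$$
$$\hat C_\beta(\theta)=\sup_{Q\in\mathcal U_n}C^Q_\beta(\theta),\qquad\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\hat C_\beta(\theta).\tag{3}$$
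If $\mathcal U_n$ is empty, set $\hat C_\beta=0$. The objective is convex in $\theta$. Worst-case evaluation under a shape constraint appears, in one dimension, in Lam & Mottet (2017).

For measurability, one may double the $\kappa_j$ and restrict $Q$ to a countable subset of $\mathcal P_d$ that is dense in the norm $\int(1+\|x\|_2)|f(x)|\,dx$. This does not affect the results.

## 3. Key Results and Comparisons

We measure rarity and sample size per risk factor:
$$\tau=\frac{\log(1/\beta)}d,\qquad\nu=\frac{\log n}d,\qquad\varepsilon=\eta_d+\frac{\log d}d.$$
We let $d\to\infty$, with $n$ and $\beta$ depending on $d$ in any way such that
$$\varepsilon=o(\min\{\tau,\nu\}).\tag{4}$$
When $\eta_d=0$, this says that $n$ and $1/\beta$ grow faster than every power of $d$.

Let $I(r)=(r^\alpha-1)/\alpha-\log r$, and let $g:[0,\infty)\to[1,\infty)$ be the inverse of $I$ on $[1,\infty)$. Define
$$w(\sigma)=(1-e^{-\sigma})\,g(\tau-\sigma),\qquad0<\sigma\le\tau.$$
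The derivative $(\log w)'(\sigma)=(e^\sigma-1)^{-1}-(g(\tau-\sigma)^\alpha-1)^{-1}$ is strictly decreasing. Hence $w$ increases up to a unique maximiser $\nu_*$ and then decreases, where
$$\nu_*+\frac{e^{\nu_*}-1-\nu_*}{\alpha}=\tau.\tag{5}$$
Set
$$\rho(\tau,\nu)=\frac{w(\nu_*)}{w(\min\{\nu,\nu_*\})}.\tag{6}$$
For $\alpha=1$ we have $\nu_*=\log(1+\tau)$ and $w(\nu_*)=\tau$.

**Theorem 3.1.** *Suppose (4) holds. There is a deterministic sequence $\delta_d\to0$ such that the following hold for large $d$.*

*(i) For every $P\in\mathcal P_d$, with probability at least $1-e^{-d}$,*
$$C^P_\beta(\theta)\le\hat C_\beta(\theta)\le(1+\delta_d)\,\rho(\tau,\nu)\,C^P_\beta(\theta)\quad\text{for all admissible }\theta.$$
*On this event, $C_\beta^P(\hat\theta)\le(1+\delta_d)\rho(\tau,\nu)c^P_\beta$ for every compact set $\Theta$ of admissible decisions.*

*(ii) There is a polytope $\Theta$ with the following property. For every possibly randomised rule $\tilde\theta\in\Theta$ based on $n$ samples, there is $P\in\mathcal P_d$ such that every $\theta\in\Theta$ is admissible and, with probability at least $1-\delta_d$,*
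$$C^P_\beta(\tilde\theta)\ge(1-\delta_d)\,\rho(\tau,\nu)\,c^P_\beta.$$
*This $P$ satisfies (2) with zero remainder.*

Thus $\rho$ is the asymptotic minimax approximation ratio. The rule that attains it also supplies an upper confidence bound on the risk of every decision.

**Corollary 3.2.** *Suppose (4) holds.*

*(a) If $\log(1/\beta)=O(d)$, the minimax ratio tends to one if and only if $\liminf\nu/\nu_*\ge1$. For $\alpha=1$ this condition reads*
$$n\ge\big(1+d^{-1}\log(1/\beta)\big)^{(1-o(1))d}.$$

*(b) If $\log(1/\beta)=o(d)$, the minimax ratio is asymptotic to $\max\{1,\log(1/\beta)/\log n\}$.*

*(c) If $\log(1/\beta)/d\to\infty$, it is asymptotic to $1/(1-n^{-1/d})$, however small $\beta$ is.*

The factor in (c) also governs the approximation of a centred convex body by uniform random points (Naszódi 2019).

The next result gives a lower bound that is valid at every problem size. It also shows that modelling the vector $X$, as [DL] advocates, is exponentially more informative than modelling the loss.

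**Proposition 3.3.** *Let $\alpha=1$, $\eta_d=0$ and $t=\log(1/\beta)$.*

*(a) Let $d\ge2$, $n\ge1$, $\beta\in(0,1)$ and $\Theta=\{e_1,e_2\}$. For every rule $\tilde\theta$ there is $P\in\mathcal P_d$, supported on the positive orthant, under which*
$$\frac{C^P_\beta(\tilde\theta)}{c^P_\beta}\ge\frac{t}{\log(4n)}\Big(1+\sqrt{t/d}\Big)^{-2}\quad\text{with probability at least }1/4.$$

*(b) Let $\tau\in(0,\infty)$ be fixed and $\limsup\nu<2\log(1+\tau/2)$. No estimator that sees only the $n$ observed values of $e_1^\top X$ estimates $C^P_\beta(e_1)$ with relative error tending to zero in probability, uniformly over the laws in $\mathcal P_d$ supported on the positive orthant.*

TABLE 1. Samples needed to estimate CVaR with vanishing relative error, up to factors $e^{o(d)}$, for $\alpha=1$ and fixed $t/d$.

| Method | Samples required |
|---|---|
| SAA | at least $e^{t}=1/\beta$ |
| Any method using only the observed losses | at least $(1+t/(2d))^{2d}$ |
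| Estimator (3), which is optimal | $(1+t/d)^{d}$ |

**Conclusion:** For linear losses under Assumption 1, the value of tail homogeneity in high dimension is determined by the ratio $\log(1/\beta)/d$, and (6) gives the exact price of having too little data. We do not give an efficient algorithm for (3), and we have not tried to optimise the lower-order terms.

## Appendix A. CVaR in Terms of Caps

All asymptotic statements are proved along arbitrary sequences of laws, decisions and levels indexed by $d$, and are therefore uniform in them. We write $a\ll b$ for $a=o(b)$. Constants $C$ depend only on $\alpha$.

**The density.** Put $k=d/\alpha$. For $\lambda>0$ we have $\int e^{-\lambda\varphi^*}=|K|\,\Gamma(1+k)(\lambda k)^{-k}$. Integrating (2) and using Stirling's formula gives $c=\log|K|-k+O(\varepsilon d)$. Hence, for $r>0$,
$$\inf_{x\in rK}|K|f(x)\ge e^{-k(r^\alpha-1)-C\varepsilon d(1+r^\alpha)},\qquad\sup_{x\notin rK}|K|f(x)\le e^{-k(r^\alpha-1)+C\varepsilon d(1+r^\alpha)}.\tag{7}$$
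In particular, for Borel $S\subset K$ and $r\ge1$,
$$P(rS)\ge\frac{|S|}{|K|}\,e^{-dI(r)-C\varepsilon dr^\alpha}.\tag{8}$$

Let $U$ be uniform on $K$ and let $W=U/\|U\|_K$. By polar integration, $\|U\|_K^d$ is uniform on $(0,1)$ and independent of $W$. Likewise, the density proportional to $e^{-\varphi^*}$ is that of $RW$, where $kR^\alpha\sim\mathrm{Gamma}(k)$ is independent of $W$. The lower bound in (2) gives
$$P\le e^{C\varepsilon d}\,\mathrm{Law}(\zeta RW),\qquad\zeta=(1-\eta_d)^{-1/\alpha}\to1.\tag{9}$$
Chernoff's bound gives
$$\Pr(R\ge r)\le e^{-dI(r)}\quad(r\ge1),\qquad\Pr(R\le r)\le e^{-dI(r)}\quad(r\le1).\tag{10}$$
The function $g^\alpha$ is positive and concave, since it inverts the increasing convex function $z\mapsto(z-1-\log z)/\alpha$ on $[1,\infty)$. Therefore
$$g(\lambda s)\le\lambda^{1/\alpha}g(s)\quad(\lambda\ge1),\qquad g(s)^\alpha\le C(1+s).\tag{11}$$

**Caps.** For $\theta\ne0$ let $\pi(z)=\Pr(\theta^\top U\ge z)$, and define the cap height $y(\sigma)$ by $\pi(y(\sigma))=e^{-d\sigma}$ for $\sigma>0$. Since $\Pr(\|U\|_K\ge e^{-1/d})=1-1/e\ge1/e$,
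$$\Pr(\theta^\top W\ge z)\le e\,\pi(e^{-1/d}z)\qquad(z\ge0).\tag{12}$$
Let $v(s)$ be the $(1-e^{-ds})$-quantile of $\theta^\top X$, and define the nondecreasing function
$$V(s)=\sup_{0<\sigma\le s}y(\sigma)^+g(s-\sigma).$$
If $\sigma\le\sigma_-\ll s$, then (11) gives $y(\sigma)^+g(s-\sigma)\le(1+o(1))y(\sigma_-)^+g(s-\sigma_-)$. Hence
$$V(s)=(1+o(1))\sup_{\sigma_-\le\sigma\le s}y(\sigma)^+g(s-\sigma)\qquad\text{whenever }0<\sigma_-\ll s.\tag{13}$$

**Lemma A.1.** *Suppose $P\in\mathcal P_d$ and $P(\theta^\top X>0)\ge d^{-2}$.*

*(a) If $\sigma'\ge\sigma\gg\varepsilon$, then $y(\sigma)>0$ and*
$$\frac{y(\sigma')}{y(\sigma)}\le(1+o(1))\frac{1-e^{-\sigma'}}{1-e^{-\sigma}}\le(1+o(1))\frac{\sigma'}{\sigma}.$$

*(b) If $s\gg\varepsilon$, then $V(\lambda s)\le(1+o(1))\lambda^{1+1/\alpha}V(s)$, uniformly in $\lambda\ge1$.*

*(c) If $s\gg\varepsilon$, then $v(s)\sim V(s)$. If $\tau\gg\varepsilon$, then $C^P_\beta(\theta)\sim V(\tau)$.*

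*Proof.* (a) By (9), $\pi(0)=e^{-d\sigma_0}$ with $0\le\sigma_0\le C\varepsilon$. By the Brunn–Minkowski inequality, $\pi^{1/d}$ is concave where it is positive. So $y(\sigma)/(e^{-\sigma_0}-e^{-\sigma})$ is positive and nonincreasing for $\sigma>\sigma_0$. For $\sigma\gg\varepsilon$, the denominator is asymptotic to $1-e^{-\sigma}$. The second inequality follows from concavity of $1-e^{-\sigma}$.

(b) Choose $\varepsilon\ll\sigma_-\ll s$. By (13), it suffices to bound $y(\lambda\sigma)g(\lambda(s-\sigma))$ for $\sigma_-\le\sigma\le s$. Apply (a) to the first factor and (11) to the second.

(c) Apply (8) to $S=K\cap\{\theta^\top x\ge y(\sigma)\}$ with $r=g(s-\sigma)$. Uniformly in $\sigma\le s$,
$$P\big(\theta^\top X\ge y(\sigma)g(s-\sigma)\big)\ge e^{-ds-C\varepsilon d(1+s)}=e^{-(1+o(1))ds}.$$

For the other direction, let $E_1,E_2$ be independent standard exponentials. By (10), $R$ is stochastically dominated by $g(E_1/d)$. By (12), $(\theta^\top W)^+$ is dominated by $e^{1/d}y((E_2+1)/d)^+$. Their product is therefore dominated by $e^{1/d}V((E_1+E_2+1)/d)$. Now (9) gives
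$$P\big(\theta^\top X>\zeta e^{1/d}V(s)\big)\le e^{C\varepsilon d}\Pr(E_1+E_2>ds-1)=e^{-(1-o(1))ds}.$$

Apply these two bounds at $(1-\delta)s$ and $(1+\delta)s$ respectively, for fixed $\delta\in(0,1)$. We obtain
$$V((1-\delta)s)\le v(s)\le(1+o(1))V((1+\delta)s).$$
Part (b) and $\delta\downarrow0$ give $v(s)\sim V(s)$.

Finally, $C^P_\beta(\theta)=\int_0^\infty e^{-z}v(\tau+z/d)\,dz$. This is at least $v(\tau)$, and by (b) it is at most
$$(1+o(1))V(\tau)\int_0^\infty e^{-z}\Big(1+\frac z{d\tau}\Big)^{1+1/\alpha}dz.$$
The integral tends to one because $d\tau\to\infty$. ∎

## Appendix B. Proof of Theorem 3.1

### The confidence set

We use the relative Vapnik–Chervonenkis inequalities (Boucheron *et al.* 2005, Theorem 5.1). For a class with growth function $\mathsf S$, each of the events
$$\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\sqrt\kappa,\qquad\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}>\sqrt\kappa$$
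has probability at most $4\mathsf S(2n)e^{-n\kappa/4}$. Since $\sqrt{\kappa z}\le(\kappa+z)/2$, we get $P\in\mathcal U_n$ with probability at least $1-16e^{-d-3}\ge1-e^{-d}$.

On this event $\hat C_\beta\ge C_\beta^P$, and every $Q\in\mathcal U_n$ satisfies
$$Q(A)\le4P(A)+3\kappa_j,\qquad P(A)\le4Q(A)+3\kappa_j\qquad(A\in\mathcal A_j,\ j=0,1).\tag{14}$$

For half-spaces, $\log\mathsf S_0(2n)=O(d\log n)$. Now fix a polytope $\Pi$ with $N$ facets. Which of $2n$ given points lie in $T\Pi$ is determined by the signs of $2nN$ affine functions of the $d^2+d$ coefficients of $T^{-1}$. There are at most $(CnN)^{d^2+d}$ such sign patterns. So Lemma 2.1 gives $\log\mathsf S_1(2n)\le e^{o(d)}\log n$. Using (4),
$$\kappa_0=n^{-1+o(1)},\qquad\kappa_1\le e^{o(d)}n^{-1+o(1)}.\tag{15}$$

In particular $\kappa_0\ll1/d$. If $\theta$ is admissible for $P$, then (14) gives $Q(\theta^\top X>0)\ge d^{-2}$, so Lemma A.1 applies to both laws. Subscripts will indicate the law in question.

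### The data determine caps of relative volume above $1/n$

The next lemma is the main step. The observations are not uniform on $K$, and we do not know which of them lie in $K$. Nevertheless, they locate its caps down to the same exponential scale as $n$ uniform points would.

**Lemma B.1.** *Let $P,Q\in\mathcal P_d$ satisfy (14), let $\theta$ be admissible for $P$, and fix $\delta\in(0,1)$. If $\varepsilon\ll\sigma\le\min\{(1-\delta)\nu,1/\delta\}$, then $y_Q(\sigma)\le(1+o(1))y_P(\sigma)$.*

*Proof.* Passing to subsequences, we may assume that $\sigma$ converges.

*Case 1: $\sigma\to0$.* The half-space $\{\theta^\top x\ge v_Q(\sigma)\}$ has $Q$-probability $e^{-d\sigma}\ge n^{-1+\delta}\gg\kappa_0$. By (14), its $P$-probability exceeds $e^{-d\sigma-2}$. Thus $v_Q(\sigma)\le v_P(\sigma+2/d)$. By Lemma A.1,
$$y_Q(\sigma)\le V_Q(\sigma)\le(1+o(1))V_P(\sigma)\le(1+o(1))\,y_P(\sigma)g(\sigma),$$
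and $g(\sigma)\to1$.

*Case 2: $\sigma$ has a positive limit.* Now $\nu$ is bounded away from zero. By (15), $\kappa_1\le e^{-d(\sigma+c_1)}$ for some fixed $c_1>0$ and all large $d$.

We first compare volumes. Lemma 2.1 applied to $K_Q$, together with (8), gives $A\in\mathcal A_1$ with $|A|\le e^{o(d)}|K_Q|$ and $Q(A)\ge e^{-o(d)}$. By (14), $P(A)\ge e^{-o(d)}$.

For fixed $r<1$, (9) and (10) show that $P(rK_P)$ is exponentially small. Therefore (7) gives
$$e^{-o(d)}\le P(A\setminus rK_P)\le\frac{|K_Q|}{|K_P|}\,e^{d(1-r^\alpha)/\alpha+o(d)}.$$
Let $r\uparrow1$, and then exchange the roles of $P$ and $Q$. We obtain
$$\log(|K_Q|/|K_P|)=o(d).\tag{16}$$

Next let $H=\{\theta^\top x\ge y_Q(\sigma)\}$. Apply Lemma 2.1 to the convex body $K_Q\cap H$, and intersect the resulting polytope with $H$. By (8) and (16), this gives $A\in\mathcal A_1$ with
$$A\subset H,\qquad|A|\le e^{-d\sigma+o(d)}|K_P|,\qquad Q(A)\ge e^{-d\sigma-o(d)}.$$
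By (14), $P(A)\ge e^{-d\sigma-o(d)}$ as well.

A set of such small volume cannot collect this probability far outside $K_P$. Indeed, for fixed $r>1$, (7) gives
$$P(A\setminus rK_P)\le e^{-d\sigma-d(r^\alpha-1)/\alpha+o(d)}\ll P(A).$$
Hence $P(H\cap rK_P)\ge e^{-d\sigma-o(d)}$. On $H\cap rK_P$ we have $\theta^\top x/\|x\|_{K_P}\ge y_Q(\sigma)/r$. So (9) and (12) imply
$$\pi_P\big(e^{-1/d}y_Q(\sigma)/r\big)\ge e^{-d\sigma-o(d)}.$$
It follows that $y_Q(\sigma)\le re^{1/d}y_P(\sigma+o(1))$, which is at most $(r+o(1))y_P(\sigma)$ by Lemma A.1(a). Let $r\downarrow1$. ∎

### The upper bound

Let $P,Q,\theta,\delta$ be as in Lemma B.1, and put
$$\sigma_1=\min\{(1-\delta)\nu,\ \nu_*,\ 1/\delta\}.$$
By (5), $\min\{1,\tau\}/C\le\nu_*\le\tau$. So we can choose $\sigma_-$ with $\varepsilon\ll\sigma_-\ll\sigma_1\le\tau$.

For $\sigma_-\le\sigma\le\sigma_1$, Lemma B.1 gives
$$y_Q(\sigma)g(\tau-\sigma)\le(1+o(1))V_P(\tau).$$
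For $\sigma_1\le\sigma\le\tau$, Lemma A.1(a) and the preceding bound give
$$y_Q(\sigma)g(\tau-\sigma)\le(1+o(1))\frac{w(\sigma)}{w(\sigma_1)}\,y_Q(\sigma_1)g(\tau-\sigma_1)\le(1+o(1))\frac{w(\nu_*)}{w(\sigma_1)}V_P(\tau).$$

Let $\bar\sigma=\min\{\nu,\nu_*\}$. Then $\min\{(1-\delta)\bar\sigma,1/\delta\}\le\sigma_1\le\bar\sigma$, and so
$$\frac{w(\sigma_1)}{w(\bar\sigma)}\ge\frac{1-e^{-\sigma_1}}{1-e^{-\bar\sigma}}\ge\min\{1-\delta,\ 1-e^{-1/\delta}\}=1-\delta.$$
By (13) and Lemma A.1(c),
$$C^Q_\beta(\theta)\le(1+o(1))(1-\delta)^{-1}\rho(\tau,\nu)\,C^P_\beta(\theta).$$
This deterministic estimate is uniform over $P,Q,\theta$, and $\delta$ is arbitrary. Taking the supremum over $Q\in\mathcal U_n$ proves the first assertion of (i). The second follows from $C^P_\beta(\hat\theta)\le\hat C_\beta(\hat\theta)\le\hat C_\beta(\theta)$ for all $\theta\in\Theta$. ∎

### The lower bound

By (4), we can choose integers $m\to\infty$ with $m\log d\ll d\min\{1,\tau,\nu\}$. Let
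$$\Delta=\Big\{x\ge0:\sum_ix_i\le1\Big\},\qquad b_j=\sum_{i\le m,\ i\ne j}e_i,\qquad\Theta=\operatorname{conv}\{b_1,\dots,b_m\}.$$
Every $\theta\in\Theta$ has coordinates in $[0,1]$ and satisfies $\sum_{j\le m}(1-\theta_j)=1$.

For $U$ uniform on $\Delta$, the variable $b_j^\top U$ is distributed as the $(m-1)$th smallest of $d$ independent uniforms. So $\Pr(b_j^\top U\ge z)\le d^{m-2}(1-z)^{d-m}$ for $z\in[0,1]$. Putting
$$z(\sigma)=1-\exp\Big(-\frac{d\sigma+m\log d}{d-m}\Big),$$
we obtain
$$\Pr\big(b_j^\top U\ge z(\sigma)\big)\le d^{-2}e^{-d\sigma}.\tag{17}$$
Also $z(\sigma)\sim1-e^{-\sigma}$ whenever $\sigma\gg m\log d/d$.

Let $K_0=\Delta$ and $K_j=\Delta\cap\{b_j^\top x\le z(\nu)\}$ for $1\le j\le m$. Let $P^{(j)}$ have density $f_j\propto\exp(-(d/\alpha)\|x\|_{K_j}^\alpha)$. Under these laws $X$ is almost surely positive, so every nonzero nonnegative decision is admissible.

*The laws are indistinguishable.* The normalising constant of $f_j$ is proportional to $|K_j|$, and $K_j\subset K_0$. Hence $f_0\ge(|K_j|/|K_0|)f_j$, and by (17),
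$$\mathrm{TV}(P^{(0)},P^{(j)})\le1-|K_j|/|K_0|\le\frac1{d^2n}.\tag{18}$$

For any rule there is $j\le m$ with $E_{P^{(0)}}(1-\tilde\theta_j)\le1/m$. Fix this $j$ and take $P=P^{(j)}$. By Markov's inequality and (18),
$$\tilde\theta_j\ge1-m^{-1/2}\quad\text{with $P$-probability at least }1-m^{-1/2}-d^{-2}.\tag{19}$$

*The decision $b_j$ is good.* By (17) and (18), the cap heights of $K_j$ in direction $b_j$ satisfy $y(\sigma)\le z(\min\{\sigma,\nu\})$. Use (13) with $m\log d/d\ll\sigma_-\ll\min\{\tau,\nu\}$. Then Lemma A.1(c) gives
$$c^P_\beta\le C^P_\beta(b_j)\le(1+o(1))\sup_{\sigma\le\tau}\big(1-e^{-\min\{\sigma,\nu\}}\big)g(\tau-\sigma)=(1+o(1))\,w(\min\{\nu,\nu_*\}).$$

*The chosen decision is bad.* Since $e_j\in K_j$, the cap $K_j\cap\{x_j\ge z\}$ contains $ze_j+(1-z)K_j$. So in direction $e_j$ we have $y(\sigma)\ge1-e^{-\sigma}$, and $C^P_\beta(e_j)\ge(1-o(1))w(\nu_*)$. On the event in (19), positivity of $X$ gives
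$$C^P_\beta(\tilde\theta)\ge\tilde\theta_j\,C^P_\beta(e_j)\ge(1-o(1))\,w(\nu_*).$$
Dividing the last two displays proves (ii). ∎

The gauges of $K_0$ and $K_j$ differ by the factor $1/z(\nu)$ at $e_i$, for $i\le m$ and $i\ne j$. For bounded $\nu$, (18) therefore also rules out estimating $\varphi^*$ with vanishing uniform relative error, even when $\nu>\nu_*$.

## Appendix C. Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* If $\tau\to0$, then $\nu_*\sim\tau$ and $w(\sigma)\sim\sigma$ uniformly on $(0,\tau]$. This gives (b). If $\tau\to\infty$, then $\nu_*\to\infty$ and $\nu_*\ll\tau$. By (11), $g(\tau-\sigma)\sim g(\tau)$ uniformly for $\sigma\le\nu_*$, which gives (c).

For (a), the function $w(\sigma)/\sigma$ is decreasing, so $\rho\le\max\{1,\nu_*/\nu\}$. This proves sufficiency. Conversely, suppose that $\nu\le(1-\delta)\nu_*$ along a subsequence on which $\tau$ converges. Then $\rho\ge w(\nu_*)/w((1-\delta)\nu_*)$. If $\tau\to0$, this bound tends to $1/(1-\delta)$. Otherwise it tends to a limit above one, because the maximiser of $w$ is unique. ∎

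*Proof of Proposition 3.3.* The model is invariant under scaling, so we use densities proportional to $e^{-\|x\|_K}$. Under such a law, $\|X\|_K\sim\mathrm{Gamma}(d)$. Moreover, $X$ has the law of $GU$, where $G\sim\mathrm{Gamma}(d+1)$ and $U$ is independent and uniform on $K$. For $K=\Delta$ we get independent standard exponentials. As in (18), replacing $\Delta$ by $\Delta\cap\{x_j\le z\}$ changes the law by at most $(1-z)^d$ in total variation.

(a) Take $z=1-(4n)^{-1/d}\le\log(4n)/d$. Under independent exponentials the rule selects one of the two decisions, say $e_2$, with probability at least $1/2$. Under $K=\Delta\cap\{x_1\le z\}$ it then selects $e_2$ with probability at least $1/4$.

Since $e_2\in K$, we have $\Pr(U_2\ge u)\ge(1-u)^d$ for $u\in[0,1]$. So $e_2^\top X$ stochastically dominates a standard exponential, and $C_\beta^P(e_2)\ge t$.

On the other hand, $e_1^\top X\le z\|X\|_K$. By Jensen's inequality, the CVaR of a variable $Y$ is at most $\lambda^{-1}(t+\log Ee^{\lambda Y})$ for every $\lambda>0$. Hence
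$$C^P_\beta(e_1)\le z\inf_{0<\lambda<1}\Big[\frac t\lambda+d+\frac{d\lambda}{2(1-\lambda)}\Big]=z\big(d+\sqrt{2dt}+t\big)\le\log(4n)\big(1+\sqrt{t/d}\big)^2.$$

(b) Fix $a\in(0,\tau)$ with $\limsup\nu<2\log(1+a/2)$. Compare $K=\Delta$ with $K=\Delta\cap\{x_1\le a/(1+a)\}$. In direction $e_1$, the first body has cap heights $1-e^{-\sigma}$. The second has cap heights at most $1-e^{-\min\{\sigma,\log(1+a)\}}$. By Lemma A.1(c), the two CVaRs have ratio at least $(1-o(1))\rho(\tau,\log(1+a))$, and $\rho(\tau,\log(1+a))>1$.

Let $E_1,\dots,E_{d+1}$ be independent standard exponentials and put $Y=E_2+\dots+E_{d+1}$. The first law of the loss is that of $E_1$. By the representation $GU$, the second is that of $E_1$ conditioned on $E_1\le aY$.

Put $h=\Pr(E_1>aY\mid E_1)$. The likelihood ratio of the two loss distributions is $(1-h)/(1-Eh)$, and $Eh=(1+a)^{-d}$. If $Y'$ is an independent copy of $Y$, then
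$$Eh^2=Ee^{-a\max\{Y,Y'\}}\le Ee^{-a(Y+Y')/2}=(1+a/2)^{-2d}\ll1/n.$$
So their $\chi^2$-divergence is $o(1/n)$, and the laws of the $n$ observed losses merge in total variation. This proves (b).

The full laws of this pair are within total variation $(1+a)^{-d}$ for every $a<\tau$. This gives the necessity in the last row of Table 1. ∎

## Appendix D. Proof of Lemma 2.1

Let $\gamma_s$ be the $N(0,s\,\mathrm{Id})$ density and $B$ the Euclidean unit ball. Given the uniform laws $\mu,\mu'$ on two convex bodies, put
$$p_s=\mu*\gamma_s,\qquad q_s=\mu'*\gamma_s,\qquad\mathrm{KL}(s)=\int p_s\log(p_s/q_s).$$

The next lemma applies the calculus of Klartag & Putterman (2023, Section 2) to a difference of scores. The extra term that arises is handled by the classical Dirichlet-quotient argument for backward uniqueness (Bardos & Tartar 1973).

**Lemma D.1.** *Let $0<\delta\le1\le r_0$. If $\mathrm{KL}(r_0)<\frac{\delta d}{4r_0}e^{-4r_0/\delta}$, then $\mathrm{KL}(1)\le\delta d$.*

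*Proof.* The function $\log(p_s/\gamma_s)$ is the log-Laplace transform of a compactly supported measure, evaluated at $x/s$. It is therefore convex, and its spatial derivatives of every positive order are bounded, locally uniformly in $s>0$. Together with the Gaussian decay of $p_s$, this justifies the differentiations and integrations by parts below. Prékopa's theorem shows that $p_s$ is log-concave. Thus
$$-s^{-1}\mathrm{Id}\preceq\nabla^2\log p_s\preceq0,\tag{20}$$
and all of this holds for $q_s$ too.

Drop the subscript $s$, and let norms and inner products be those of $L^2(p)$. Here $\Delta$ denotes the Laplacian. Set
$$u=\nabla\log(p/q),\qquad h=(\nabla^2\log q)u,\qquad L=\Delta+\nabla\log p\cdot\nabla,\qquad\Box=L-\tfrac12\Delta,$$
with operators acting componentwise. The heat equation gives
$$(\partial_s-\Box)\log(p/q)=-\tfrac12|u|^2,\qquad(\partial_s-\Box)u=h,\qquad\frac d{ds}\int Fp=\int\big((\partial_s-\Box)F\big)p.$$
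Let $J=\|u\|^2$ and $D=\|\nabla u\|^2=-\langle Lu,u\rangle$. Taking $F=\log(p/q)$, $|u|^2$ and $|\nabla u|^2$ in turn gives
$$\mathrm{KL}'=-J/2,\qquad J'=-D+2\langle u,h\rangle,\qquad D'=-\|\nabla^2u\|^2+2M-2\langle Lu,h\rangle,$$
where $M=\sum_i\int\nabla u_i^\top(\nabla^2\log p)\nabla u_i\,p\le0$.

Bochner's identity reads $\|Lu\|^2=\|\nabla^2u\|^2-M$. Hence $D'\le-\|Lu\|^2-2\langle Lu,h\rangle$. By (20), $\|h\|^2\le J/s^2$ and $D\le d/s^2$. Wherever $J>0$, the quotient $N=D/J$ therefore satisfies
$$JN'=D'-NJ'\le-\|Lu+Nu\|^2-2\langle Lu+Nu,h\rangle\le\|h\|^2\le J/s^2.$$
Also $(\log(s^2J))'\ge-N$.

Suppose that $s_0^2J(s_0)\ge\delta d$ for some $s_0\in[1,r_0]$. Then $N(s_0)\le1/\delta$. As long as $J$ stays positive, $N(s)\le1/\delta+1\le2/\delta$ for $s\ge s_0$, and so $s^2J(s)\ge\delta d\,e^{-2s/\delta}$. This bound shows that $J$ never vanishes after $s_0$. Consequently
$$\mathrm{KL}(r_0)\ge\frac12\int_{r_0}^{2r_0}J(s)\,ds\ge\frac{\delta d}{4r_0}e^{-4r_0/\delta},$$
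contrary to the hypothesis. Thus $J(s)<\delta d/s^2$ on $[1,r_0]$, and $\mathrm{KL}(1)\le\mathrm{KL}(r_0)+\delta d/2\le\delta d$. ∎

To prove Lemma 2.1, set
$$\delta=d^{-1/16},\qquad r_0=4\delta^{-6}\sqrt d,\qquad\ell=\lceil12r_0/\delta\rceil=O(d^{15/16}),\qquad\xi=(ed)^{-\ell}.$$

**Step 1: the family.** Consider the convex bodies contained in $r_0B$ with barycentre zero. For each one, let $U$ be uniform on it, and round all moments of $U/r_0$ of degree at most $\ell$ down to multiples of $\xi$. This partitions the bodies into at most $(3/\xi)^{(d+1)^\ell}$ classes. The iterated logarithm of this number is $O(\ell\log d)$.

From each class choose a representative $S'$ whose volume is at least half the supremum over the class. Enclose $S'$ in a polytope $\Pi$ with $|\Pi|\le2|S'|$ and $d^{O(d)}$ facets.

To find $\Pi$, use John's theorem to arrange $B\subset S'\subset dB$ in suitable affine coordinates. Intersect the supporting half-spaces whose normals lie in a $d^{-3}$-net of the sphere of size at most $(3d^3)^d$. The intersection lies in $2dB$, and comparing support functions then puts it in $(1+3d^{-2})S'$. Let $\mathcal D_d$ consist of these polytopes.

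**Step 2: bodies in one class are close after smoothing.** We use a moment comparison of the kind in Wu & Yang (2020). Let $\mu,\mu'$ be the uniform laws on two bodies in the same class, and let $M_j=\int z^{\otimes j}\,d(\mu-\mu')(z)$. In Hilbert–Schmidt norm, $\|M_j\|^2\le d^j\xi^2r_0^{2j}$ for $j\le\ell$, and $\|M_j\|^2\le4r_0^{2j}$ for all $j$. At $s=r_0$, Gaussian integration gives
$$\int\frac{(p_s-q_s)^2}{\gamma_s}=\sum_{j\ge0}\frac{\|M_j\|^2}{j!\,s^j}\le e^{-\ell}e^{r_0}+4e^{-\ell}e^{er_0}.$$
Since $\mu'$ is centred, Jensen's inequality gives $q_s\ge e^{-r_0/2}\gamma_s$. Bounding relative entropy by $\chi^2$-divergence,
$$\mathrm{KL}(r_0)\le5e^{4r_0-\ell}\le5e^{-8r_0/\delta}<\frac{\delta}{4r_0}e^{-4r_0/\delta}.$$
By Lemma D.1, $\mathrm{KL}(1)\le\delta d$.

**Step 3: positioning an arbitrary body.** We use the following theorem of Pisier (1989). There is a universal $C_0$ such that every origin-symmetric convex body $Z\subset\mathbb R^d$ admits a centred ellipsoid $\mathcal E$ with this property: for all $\lambda\ge C_0$, at most $e^{C_0d/\lambda}$ translates of $\lambda\mathcal E$ cover $Z$, and at most $e^{C_0d/\lambda}$ translates of $\lambda Z$ cover $\mathcal E$.

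Given $S$, apply this with $Z=S-S$ and $\lambda=\delta^{-2}$. The conclusion of Lemma 2.1 is affine invariant, so we may assume that $\mathcal E=2\lambda^2\sqrt d\,B$.

The first covering gives a ball of radius $r_0/2$ whose intersection $S_1$ with $S$ has $|S_1|\ge e^{-C\delta d}|S|$. Translate so that $S_1$ has barycentre zero. Then $S_1\subset r_0B$.

The second covering shows that $S_+=S+2\sqrt d\,B$ satisfies
$$|S_+|\le e^{C\delta d}\,\big|(1+\delta^2)S-\delta^2S\big|.$$
Now use Ruzsa's inequality $|A_1-A_2|\,|A_3|\le|A_1+A_3|\,|A_2+A_3|$. It follows by integrating $|(A_1+A_3)\cap(A_2+A_3+z)|$ over $z$, since this volume is at least $|A_3|$ for $z\in A_1-A_2$. With $A_1=(1+\delta^2)S$, $A_2=\delta^2S$ and $A_3=\delta S$, we get
$$|S_+|\le e^{C\delta d}(1+\delta+\delta^2)^d(1+\delta)^d|S|\le e^{C'\delta d}|S|.\tag{21}$$

**Step 4: overlap.** Let $S'$ represent the class of $S_1$. Let $p$ and $q$ be the uniform densities on $S_1$ and $S'$, each convolved with $\gamma_1$.

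By Step 2, $\int p\log^+(p/q)\le\delta d+1$. By Markov's inequality, the set $F=\{q\ge e^{-2\delta d-2}p\}$ has $p$-probability at least $1/2$, and $S_+$ has $p$-probability at least $3/4$. The Cauchy–Schwarz inequality and (21) give
$$\int pq\ge e^{-2\delta d-2}\int_{F\cap S_+}p^2\ge\frac{e^{-2\delta d-2}}{16|S_+|}\ge\frac{e^{-C\delta d}}{|S|}.$$
On the other hand,
$$\int pq=\frac1{|S_1||S'|}\int|S_1\cap(S'+z)|\,\gamma_2(z)\,dz.$$
Since $|S_1|\ge e^{-C\delta d}|S|$, some $z$ satisfies $|S\cap(S'+z)|\ge e^{-C\delta d}|S'|$.

By the choice of representative, $|S'|\ge|S_1|/2\ge e^{-C\delta d}|S|$. Also $|S'|\ge|\Pi|/2$. As $\delta d=d^{15/16}$, the polytope $A=\Pi+z$ satisfies the conclusion of Lemma 2.1. ∎

## References

[DL] *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning.* Manuscript.

Bardos, C., & Tartar, L. 1973. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Archive for Rational Mechanics and Analysis*, **50**, 10–25.

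Boucheron, S., Bousquet, O., & Lugosi, G. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

Caccioli, F., Kondor, I., & Papp, G. 2018. Portfolio optimization under expected shortfall: contour maps of estimation error. *Quantitative Finance*, **18**(8), 1295–1313.

de Valk, C. 2016. Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, **19**, 687–717.

Deo, A. 2025. EVT-based rate-preserving distributional robustness for tail risk functionals. *arXiv:2506.16230.*

Deo, A., & Murthy, K. 2021. Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers. *arXiv:2102.07060.*

Klartag, B., & Putterman, E. 2023. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, **32**. arXiv:2107.09496.

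Lam, H., & Mottet, C. 2017. Tail analysis without parametric models: a worst-case perspective. *Operations Research*, **65**(6), 1696–1711.

*Learning a Distribution Can Be Exponentially Easier Than Learning Its Score.* 2026. *arXiv:2612.27425.*

Naszódi, M. 2019. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete & Computational Geometry*, **61**, 686–693.

Pisier, G. 1989. A new approach to several results of V. Milman. *Journal für die reine und angewandte Mathematik*, **393**, 115–131.

Rockafellar, R. T., & Uryasev, S. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk*, **2**, 21–42.

Wadsworth, J. L., & Campbell, R. 2024. Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B*, **86**(5). arXiv:2208.14951.

Wu, Y., & Yang, P. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, **48**(4), 1981–2007.
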